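\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\KK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\mMTP}{\mathrm{mMTP}_2}
\newcommand{\cmMTP}{\mathrm{cmMTP}_2}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title{\bfseries Sharp Thresholds for Markov Products of\\ Lattice-Positive Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Markov kernel is lattice-positive if its conditional distribution function is $\MTP$ jointly in all its arguments. Pramanik proved that a product of two such kernels is lattice-positive when the first satisfies the lattice inequality for arbitrary sets, and asked for weaker conditions when the intermediate block is a vector. We consider first factors that satisfy the inequality with arbitrary sets in any $t$ of the $k$ intermediate coordinates and lower orthants in the others, and we determine two thresholds. Lattice positivity is always preserved if and only if $t\geq k-1$. For a real-valued input, the products approximate every stochastic matrix of a fixed size, as $k\to\infty$, if and only if $t=o(k)$. In that regime each strictly positive stochastic matrix is exactly such a product for large $k$, and for fixed $t$ the worst-case approximation error is $k^{-1/3+o(1)}$. Every bivariate copula, including the countermonotonic one, is therefore a weak limit of endpoint laws of two lattice-positive transitions. A second construction gives the same conclusion for chains whose first link is conditionally totally positive and whose second link has an $\MTP$ joint law.
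\end{abstract}

\section{Introduction}

A notion of positive dependence is most useful in a Markov model when it passes from the individual transitions to their product. Multivariate total positivity of order two ($\MTP$) has this property when it is imposed on transition densities \cite{KR}, and its role in Markov structures is studied in \cite{Fallat}. Fuchs and Wang \cite{FW} introduced a weaker property based on conditional distribution functions, and obtained stability results for its Markov products. Pramanik \cite{P} gave a density-free version, $\cmMTP$, and considered products through an intermediate block $X_B$ of arbitrary dimension $k$. His composition theorem \cite[Proposition~4.1]{P} states that
\begin{equation}\label{eq:source}
K\in\KK_{\mathrm{mLTP}_2}(A,B),\quad H\in\KK_{\mathrm{LTP}_2}(B,C)
\quad\Longrightarrow\quad KH\in\KK_{\mathrm{LTP}_2}(A,C).
\end{equation}
The class $\KK_{\mathrm{LTP}_2}$ of lattice-positive kernels is defined by a lattice inequality on lower orthants, and $\KK_{\mathrm{mLTP}_2}$ by the same inequality on arbitrary sets. Section~6 of \cite{P} asks for weaker or maximal classes, especially when $X_B$ is a vector.

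We study this question along the scale suggested by the definition of $\cmMTP$, which treats some coordinates through sets and the others through orthants. Let $\KK_t$ consist of the kernels that satisfy the inequality with arbitrary sets in any $t$ coordinates. Then
\[
\KK_{\mathrm{LTP}_2}=\KK_0\supseteq\KK_1\supseteq\dots\supseteq\KK_k=\KK_{\mathrm{mLTP}_2}.
\]

Two lines of earlier work are close to ours. For scalar variables, composition theorems for totally positive distribution or survival functions are classical in the theory of hazard rate orders \cite{LMP,JKP}. Liggett \cite{L} studied the related operation of reweighting a law by a decreasing $\MTP$ function. In three or more dimensions, orthant comparisons are known not to control supermodular expectations \cite{MS}. A quantitative counterpart is the separation between submodular and coverage functions recorded in \cite{Dev}, which combines the matroids of Balcan and Harvey \cite{BH} with the sketches of \cite{Bad}. We use the Balcan--Harvey rank function, and the exponent $1/3$ in our construction comes from it. These separation results do not produce totally positive kernels or describe their products.

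Our first contribution is that, along this scale, \eqref{eq:source} can be improved by exactly one coordinate. For every $k$, all products of a kernel in $\KK_t$ with a lattice-positive kernel are lattice-positive if and only if $t\geq k-1$ (Theorem~\ref{thm:closure}).

Our second and main contribution identifies when no dependence restriction survives at all. For a real-valued input and $t=o(k)$, every fixed strictly positive stochastic matrix equals $KH$, with $K\in\KK_t$ and $H\in\KK_0$, once $k$ is large (Theorem~\ref{thm:factor}). For $t=0$ the input may be a vector. The first kernel stores the desired output in a form that its lattice inequalities cannot detect, and the second kernel recovers it. The condition $t=o(k)$ is necessary even for approximation, and for fixed $t$ our error is optimal up to logarithmic factors (Theorem~\ref{thm:threshold}).

Our third contribution concerns joint laws. Every bivariate copula is a weak limit of endpoint laws of such products (Corollary~\ref{cor:copula}). It is also a weak limit of endpoint laws of Markov chains satisfying $\cmMTP(X_B\mid X_A)$ and $\mMTP(X_B,X_C)$ (Theorem~\ref{thm:joint}). Thus conditional total positivity of both links is compatible with almost perfect negative dependence of the endpoints.

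Section~\ref{sec:def} defines the classes and reduces the problem to finite grids. Section~\ref{sec:closure} treats closure, Section~\ref{sec:rep} factorization and lower bounds, and Section~\ref{sec:cop} copulas. Section~\ref{sec:disc} lists what remains open.

\section{A scale of lattice-positive kernels}\label{sec:def}

This section introduces $\KK_t$ and proves two elementary reductions.

\subsection{Preliminaries and definition}

Throughout, $A,B,C$ are disjoint non-empty finite index sets and $k=|B|$. The operations $\wedge,\vee$ act coordinatewise, $L_v=\{u:u\leq v\}$, and $|x|=\sum_i x_i$. For sets, $E\wedge F=\{u\wedge v:u\in E,v\in F\}$, and $E\vee F$ is defined likewise. Borel sets $E,F$ are \emph{admissible} if these two sets are Borel.

A function $g\geq0$ is $\MTP$ if $g(u)g(v)\leq g(u\wedge v)g(u\vee v)$. A function $r$ is \emph{submodular} if $r(u\wedge v)+r(u\vee v)\leq r(u)+r(v)$. As in \cite{P}, a law $\mu$ is $\mMTP$ if $\mu(E)\mu(F)\leq\mu(E\wedge F)\mu(E\vee F)$ for all admissible $E,F$. The property $\cmMTP(X_B\mid X_A)$ asks this only of sets of the form $E'\times L_v$, with $E'\subseteq\R^A$ and $v\in\R^B$.

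\begin{definition}
Let $0\leq t\leq k$. A Markov kernel $K$ from $\R^A$ to $\R^B$ belongs to $\KK_t(A,B)$ if, for every $J\subseteq B$ with $|J|=t$,
\begin{equation}\label{eq:def}
K(x,E\times L_v)\,K(y,F\times L_w)\leq
K\bigl(x\wedge y,(E\wedge F)\times L_{v\wedge w}\bigr)\,
K\bigl(x\vee y,(E\vee F)\times L_{v\vee w}\bigr)
\end{equation}
for all $x,y\in\R^A$, admissible $E,F\subseteq\R^J$, and $v,w\in\R^{B\setminus J}$.
\end{definition}

The classes decrease in $t$, because $E$ and $F$ may have a lower ray as a factor. We write $KH(x,\cdot)=\int H(u,\cdot)K(x,du)$.

We use three standard facts. A \emph{grid} is a product of finite subsets of $\R$.
\begin{enumerate}
\item[(a)] \emph{Four functions theorem} \cite{AD,KR}. If non-negative measurable functions satisfy $f_1(u)f_2(v)\leq f_3(u\wedge v)f_4(u\vee v)$ for all $u,v$, then $\int f_1\int f_2\leq\int f_3\int f_4$ for every $\sigma$-finite product measure.
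\item[(b)] \emph{FKG inequality} \cite{FKG}. Under an $\MTP$ probability mass function on a grid, any two non-decreasing functions have non-negative covariance.
\item[(c)] A strictly positive function on a grid is $\MTP$ if all its \emph{local minors} are non-negative \cite{KR}. These are the $2\times2$ determinants obtained by moving two distinct coordinates by one step each.
\end{enumerate}

\subsection{Reduction to finite grids}

A kernel specified for inputs in a grid is extended to all real inputs by a coordinatewise non-decreasing rounding map. Such maps commute with $\wedge$ and $\vee$, so they preserve \eqref{eq:def}.

\begin{lemma}\label{lem:grid}
Let $K$ be a kernel between grids. Suppose that
\[
g_J(x,u):=K\bigl(x,\{u_J\}\times L_{u_{B\setminus J}}\bigr)
\]
is $\MTP$ on the product of the grids whenever $|J|=t$. Then $K\in\KK_t(A,B)$. If also $|A|=1$ and $t<k$, then under every initial law $\cmMTP(X_{B\setminus J}\mid X_{A\cup J})$ holds for all $|J|\leq t$.
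\end{lemma}

\begin{proof}
If there is no grid point below $v$, or none below $w$, the left side of \eqref{eq:def} is zero. Otherwise round $v,w$ down to the grid and apply (a), with counting measure in $u_J$, to $g_J$ multiplied by the four set indicators. For the last assertion with $|J|=t$, use the product of the initial law and counting measure. Smaller $J$ are again a special case.
\end{proof}

\begin{lemma}\label{lem:disc}
Let $H\in\KK_0(B,C)$ and $z\in\R^C$. Then $r(u):=1-H(u,L_z)$ is non-decreasing and submodular. For every $\delta>0$, each coordinate axis can be partitioned into finitely many intervals so that $r$ varies by at most $\delta$ on every product cell.
\end{lemma}

\begin{proof}
For $u\leq v$ and $z'\geq z$ we have $H(v,L_z)H(u,L_{z'})\leq H(u,L_z)H(v,L_{z'})$. Letting $z'\uparrow\infty$ gives monotonicity. Let $h_1,\dots,h_4$ be the values of $1-r$ at $u,v,u\wedge v,u\vee v$, for arbitrary $u,v$. Since $h_3h_4\geq h_1h_2$,
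\[
h_3(h_3+h_4-h_1-h_2)\geq(h_3-h_1)(h_3-h_2)\geq0.
\]
If $h_3=0$, all four values vanish. Hence $r$ is submodular.

Extend $r$ to $[-\infty,\infty)^B$ by monotone limits. Let $r_i(s)$ be its value when coordinate $i$ equals $s$ and the others equal $-\infty$. Submodularity gives $r(v)-r(u)\leq\sum_i\{r_i(v_i)-r_i(u_i)\}$ for $u\leq v$. It suffices to partition axis $i$ by the value of $\lfloor kr_i/\delta\rfloor$.
\end{proof}

\section{Closure under composition}\label{sec:closure}

We show that one coordinate of the intermediate block may be treated through orthants, but two may not.

\subsection{Integration in one orthant coordinate}

Let $F,h\geq0$ be functions on $[n]=\{1,\dots,n\}$, with $F$ non-decreasing and $h$ non-increasing. Put $F(0)=h(n+1)=0$, $\Delta F(u)=F(u)-F(u-1)$ and $\nabla h(w)=h(w)-h(w+1)$. Define
\[
\langle F,h\rangle:=\sum_{u\leq w}\Delta F(u)\nabla h(w)=\sum_u h(u)\Delta F(u)=\sum_wF(w)\nabla h(w).
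\]

\begin{lemma}\label{lem:pair}
Let $\mathbb L$ be a lattice and let $F,h$ be $\MTP$ on $\mathbb L\times[n]$. Suppose that $F$ is non-decreasing and $h$ is non-increasing in the last variable. Then $\xi\mapsto\langle F(\xi,\cdot),h(\xi,\cdot)\rangle$ is $\MTP$.
\end{lemma}

\begin{proof}
Use subscripts $1,2,3,4$ for the sections at $\xi,\xi',\xi\wedge\xi',\xi\vee\xi'$. We may assume that none of $F_1,F_2,h_1,h_2$ vanishes identically. The inequalities
\[
F_1(s)F_2(n)\leq F_3(s)F_4(n),\qquad h_1(s)h_2(1)\leq h_3(1)h_4(s)
\]
and their symmetric versions show that $F_1,F_2$ vanish where $F_3$ does, and $h_1,h_2$ vanish where $h_4$ does. For $i=1,2$ put $G_i=F_i/F_3$ and $g_i=h_i/h_4$, with $0/0=0$. The $\MTP$ property shows that $G_i$ is non-decreasing, $g_i$ is non-increasing, and
\begin{equation}\label{eq:slack}
F_3G_1G_2\leq F_4,\qquad h_4g_1g_2\leq h_3.
\end{equation}

Let $\nu(u,w)=\mathbf1\{u\leq w\}\Delta F_3(u)\nabla h_4(w)$, which is an $\MTP$ weight. Under the product weight $\Delta F_3(u)\Delta G_i(u')\nabla h_4(w)\nabla g_i(w')$, the set $\{u\vee u'\leq w\wedge w'\}$ has mass $\langle F_3G_i,h_4g_i\rangle$. Dropping the constraint $u'\leq w'$ gives
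\[
\langle F_i,h_i\rangle\leq\nu\bigl(g_i(u)G_i(w)\bigr).
\]
There is nothing more to prove if $\nu=0$. Otherwise, regard $g_i$ as a function of $u$ and $G_i$ as a function of $w$. Four applications of (b) give
\[
\nu(g_1G_1)\,\nu(g_2G_2)\leq\frac{\nu(g_1)\nu(G_1)\nu(g_2)\nu(G_2)}{\nu(1)^2}\leq\nu(g_1g_2)\,\nu(G_1G_2).
\]
By \eqref{eq:slack}, $\nu(g_1g_2)=\sum h_4g_1g_2\,\Delta F_3\leq\langle F_3,h_3\rangle$ and $\nu(G_1G_2)=\sum F_3G_1G_2\nabla h_4\leq\langle F_4,h_4\rangle$.
\end{proof}

\subsection{The closure threshold}

The counterexample in the next proof rests on a counting obstruction familiar from the Hilbert depth of powers of the maximal ideal \cite{BKU}.

\begin{theorem}\label{thm:closure}
Let $0\leq t\leq k$. Then $KH\in\KK_0(A,C)$ for all $K\in\KK_t(A,B)$ and $H\in\KK_0(B,C)$ if and only if $t\geq k-1$. For the positive conclusion, \eqref{eq:def} is needed for only one set $J$ of size $k-1$.
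\end{theorem}

\begin{proof}
\emph{Sufficiency.} Suppose \eqref{eq:def} holds for $J=B\setminus\{i\}$. Fix $z,z'\in\R^C$ and $\delta>0$. Take a common refinement of the partitions given by Lemma~\ref{lem:disc} for the points $\zeta\in\{z,z',z\wedge z',z\vee z'\}$. Let $I_1<\dots<I_n$ be the intervals on axis $i$, and let $E_e$ be the cells in $\R^J$, indexed by a grid. Choosing one point in each interval gives points $u(e,s)\in E_e\times I_s$. Put
\[
F(x,e,s)=K\bigl(x,E_e\times(I_1\cup\dots\cup I_s)\bigr),\qquad
h(\zeta,e,s)=H(u(e,s),L_\zeta).
\]
Both functions are $\MTP$. For $F$ this follows from \eqref{eq:def}, since $E_e\wedge E_{e'}=E_{e\wedge e'}$, $E_e\vee E_{e'}=E_{e\vee e'}$, and each $I_1\cup\dots\cup I_s$ is an increasing union of closed lower rays. By Lemma~\ref{lem:pair} and (a), the function
\[
(x,\zeta)\longmapsto\sum_e\langle F(x,e,\cdot),h(\zeta,e,\cdot)\rangle
\]
is $\MTP$. It is within $\delta$ of $KH(x,L_\zeta)$. Let $\delta\downarrow0$.

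\emph{Necessity.} It suffices to treat $k\geq2$, $t=k-2$ and $|A|=|C|=1$, since further input coordinates can be ignored and further output coordinates held constant. Put $D=2k$ and $\Gamma=\{0,\dots,D\}^B$. The intermediate state will be $u=-n$ with $n\in\Gamma$. For $|J|=k-2$, the sets in Lemma~\ref{lem:grid} become
\[
Z_J(n)=\{n'\in\Gamma:n'\geq n,\ n'_J=n_J\}.
\]
For $\varepsilon>0$ define a signed measure on $\Gamma$ by
\[
\sigma(n)=\begin{cases}D,&|n|\leq D-2,\\-3,&|n|=D-1,\\2,&|n|=D,\\ \varepsilon,&|n|>D.\end{cases}
\]
If $d=|n|\leq j\leq D$, then $Z_J(n)$ has $j-d+1$ points with coordinate sum $j$. Its $\sigma$-mass is therefore at least $D-3(D-d)+2(D-d+1)=d+2$ when $d\leq D-2$, and at least $1$ when $d=D-1$. For $d\geq D$ all its weights are positive. Thus $\sigma(Z_J(n))>0$ always. Also $\sigma(\Gamma)>0$, because such sets partition $\Gamma$.

The numbers of points of $\Gamma$ with sums $D$ and $D-1$ have ratio $(D+k-1)/D<3/2$. We can therefore fix $\varepsilon$ so small that
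\[
\sigma(T)<0,\qquad T:=\{n\in\Gamma:|n|\geq D-1\}.
\]

Let $\mu(n)=q^{|n|}e^{|n|^2}$. As $q\downarrow0$ we have $\mu(Z_J(n))=\mu(n)(1+O(q))$. Hence, for a small fixed $q$ and every $J$, all local minors of $n\mapsto\mu(Z_J(n))$ are strictly positive. Moreover the ratio $\sigma(Z_J(n))/\mu(Z_J(n))$, which is positive and of order $q^{-|n|}$, increases in $n$. Choose $\delta>0$ so small that $\mu+\delta\sigma$ is strictly positive and retains the strict inequalities for the minors.

Let $P$ and $Q$ be the normalizations of $\mu+\delta\sigma$ and $\mu$. Let $K(0,\cdot)$ and $K(1,\cdot)$ be the laws of $-n$ under $P$ and $Q$, respectively. Since $Q(Z_J(n))/P(Z_J(n))$ increases in $u=-n$, fact (c) and Lemma~\ref{lem:grid} give $K\in\KK_{k-2}$. On the other hand, $\sigma(T)<0<\sigma(\Gamma)$ gives $P(T)<Q(T)$.

Put $h_1(n)=\exp\{a(|n|^2-k^2D^2)\}$, with $a>0$ so small that
\begin{equation}\label{eq:fail}
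P(h_1\mathbf1_T)/P(h_1)<Q(h_1\mathbf1_T)/Q(h_1).
\end{equation}
The local minors of $h_1$ are strictly positive. So are those of $h_0=h_1(1-b+b\mathbf1_T)$ for small $b>0$. Let $H$ have outputs $0,1,2$, with distribution function $h_0,h_1,1$ at these points. Both $h_0/h_1$ and $h_1$ are non-increasing in $u$, so $H\in\KK_0$ by (c). But \eqref{eq:fail} gives
\[
KH(0,L_0)\,KH(1,L_1)<KH(0,L_1)\,KH(1,L_0),
\]
and hence $KH\notin\KK_0$.
\end{proof}

\begin{remark}
The class $\KK_{k-1}$ is strictly larger than $\KK_k$ for every $k$. To see this, repeat the construction of $K$ with $|J|=k-1$ and $\Gamma=\{0,1,2\}^B$, taking $\sigma(n)=-1$ if $|n|=1$ and $\sigma(n)=2$ otherwise. All the masses $\sigma(Z_J(n))$ are positive, so $K\in\KK_{k-1}$. The ratio $P(n)/Q(n)$ is not monotone, so $K\notin\KK_k$.
\end{remark}

Already in small dimension, the product can have the wrong sign of dependence.

\begin{example}
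Let $k=3$. To each $u\in\{0,1\}^3$ with $|u|=0,1,2,3$, let $K(0,\cdot)$ assign mass $(10,2,4,8)/36$ and let $K(1,\cdot)$ assign mass $(8,4,2,10)/36$. The distribution functions are $(10,12,18,36)/36$ and $(8,12,18,36)/36$. These sequences are log-convex and the second divided by the first is non-decreasing, so $K\in\KK_0$. Let $H$ have binary output, with $H(u,\{0\})$ given by the non-increasing log-convex sequence $(1,3/4,9/16,9/16)$. Then $H\in\KK_0$, but
\[
KH(0,\{0\})=103/144<104/144=KH(1,\{0\}).
\]
\end{example}

\section{Representation of arbitrary kernels}\label{sec:rep}

We now show that in high dimension the product can be any strictly positive stochastic matrix. Fix $N\geq1$ and the grids $\cX=\{0,\dots,N\}^A$ and $\cZ=\{0,\dots,N\}^C$. Constants in this section depend only on these grids. For $0\leq t<k$ put
\[
\Lambda=(t+1)\log\frac{ek}{t+1},\qquad
\eta_{k,t}=\Bigl(\frac\Lambda k\Bigr)^{1/3}\log\frac{ek}{\Lambda}.
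\]
Then $\max\{t+1,\log(ek)\}\leq\Lambda\leq k$, and $\eta_{k,t}\to0$ when $(t+1)/k\to0$.

\subsection{A reference kernel with a quantitative margin}

Let $\mathsf B_\theta$ be the law of $k$ independent Bernoulli$(\theta)$ variables. Consider a kernel $\int\mathsf B_\theta\,\pi_x(d\theta)$, where the $\pi_x$ are laws on $(0,1)$. In $g_J$, a coordinate of $B$ contributes the factor $1-\theta$ at level $0$. At level $1$ it contributes $\theta$ if it lies in $J$, and $1$ otherwise. A row subtraction shows that a local minor is the same in these two cases. The minor for two coordinates of $B$ is thus
\begin{equation}\label{eq:BB}
\frac12\iint(\theta'-\theta)^2\omega(\theta)\omega(\theta')\,\pi_x(d\theta)\pi_x(d\theta').
\end{equation}
The minor for an input step from $x$ to $y$ and one coordinate of $B$ is
\begin{equation}\label{eq:AB}
\iint(\theta'-\theta)\,\omega(\theta)\omega(\theta')\,\pi_x(d\theta)\pi_y(d\theta').
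\end{equation}
In both formulas, $\omega(\theta)=\theta^a(1-\theta)^b$, with $a\leq t$ and $b\leq k$, collects the remaining coordinates.

For $0<p\leq1/2$ let $\pi=(1-1/k)\delta_p+k^{-1}\operatorname{Unif}(0,1)$, with mean $\bar\theta\leq1/2$. Define
\[
\kappa_x=1-2^{-|x|},\qquad
\pi_x(d\theta)=\{1+\kappa_x(\theta-\bar\theta)\}\pi(d\theta),\qquad
K^\circ(x,\cdot)=\int\mathsf B_\theta\,\pi_x(d\theta).
\]
Each $\pi_x$ is a probability measure and $\pi/2\leq\pi_x\leq2\pi$. In particular $w_x:=\pi_x(\{p\})\geq1-2/k$.

\begin{lemma}\label{lem:margin}
Suppose $|A|=1$ or $t=0$, and let $|J|=t$. There is a constant $c_1$, independent of $p$, such that every local minor of $g_J$ for $K^\circ$ is at least $e^{-c_1\Lambda}$. The only exceptions are the minors for two input coordinates at $u=(1,\dots,1)$, whose four entries equal $1$.
\end{lemma}

\begin{proof}
Put $V=\iint(\theta'-\theta)^2\omega(\theta)\omega(\theta')\,\pi(d\theta)\pi(d\theta')$. The minor \eqref{eq:BB} is at least $V/8$. By symmetrization, \eqref{eq:AB} equals $(\kappa_y-\kappa_x)V/2=2^{-|x|-2}V$. Let $s=t+1$. On the interval $[s/(4k),s/(2k)]$ we have $\omega\geq(s/(4k))^se^{-s}\geq e^{-3\Lambda}$. Therefore
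\[
V\geq k^{-2}e^{-6\Lambda}(4k)^{-4}/6.
\]

Minors for two input coordinates occur only when $t=0$. Apart from the stated exception, $g_\varnothing(x,u)=\int(1-\theta)^b\pi_x(d\theta)$ with $1\leq b\leq k$. This equals $\alpha+\gamma2^{-|x|}$, where
\begin{align*}
\alpha&=\int(1-\theta)^b(1+\theta-\bar\theta)\,d\pi\geq\frac1{2k(k+1)},\\
\gamma&=-\operatorname{Cov}_\pi\bigl(\theta,(1-\theta)^b\bigr)\geq\frac1{k^2}\cdot\frac b{2(b+1)(b+2)}.
\end{align*}
For the second bound, write $\gamma$ as a symmetric double integral with non-negative integrand, and keep only the uniform part of $\pi$. The minor equals $\alpha\gamma2^{-|x|-2}$. Since $k\leq e^\Lambda$ and $\Lambda\geq1$, all these bounds have the required form.
\end{proof}

\subsection{Nearly identical laws separated by submodular functions}

Identify $\{0,1\}^B$ with the subsets of $B$. A \emph{subcube} is a set obtained by fixing some of the coordinates. The function \eqref{eq:rank} below is a form of the truncated rank function of Balcan and Harvey \cite{BH}. We give the full argument because we need the same sets to be an accurate sample as well.

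\begin{lemma}\label{lem:code}
Let $q=|\cZ|$, $0<\delta<1$, $m=\lceil\delta^{-2}\log(8q3^k)\rceil$ and $\beta\geq4\log(4qm)$. Suppose $\ell:=\lfloor(k/\beta)^{1/3}/4\rfloor\geq1$, and put $p=2\beta\ell/k\leq1/32$. There are laws $\nu_z$ and non-decreasing submodular functions $r_z\geq0$ on $\{0,1\}^B$, indexed by $z\in\cZ$, such that:
\begin{enumerate}
\item[(i)] $|\nu_z(Z)-\mathsf B_p(Z)|\leq\delta$ for every subcube $Z$;
\item[(ii)] $r_z=\beta\ell/2$ on the support of $\nu_z$, and $r_z\leq\beta$ on the support of $\nu_{z'}$ for $z'\neq z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw $n=qm$ independent sets $S_1,\dots,S_n$ from $\mathsf B_p$. Divide them into $q$ groups of size $m$, and let $\nu_z$ be the empirical law of group $z$. There are $3^k$ subcubes, so by Hoeffding's inequality (i) fails with probability at most $1/4$. By the Chernoff bound, some $|S_j|$ is less than $\beta\ell$ with probability at most $ne^{-\beta\ell/4}\leq1/4$.

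Write $S_I=\bigcup_{j\in I}S_j$ and $d(I)=\sum_{j\in I}|S_j|-|S_I|$. If $|I|=s\leq2\ell$, then $d(I)$ is a sum of $k$ independent copies of $(D-1)_+$, where $D\sim\operatorname{Bin}(s,p)$. Since $sp\leq1/16$,
\[
\E e^{(D-1)_+}\leq1+\sum_{j\geq2}\frac{(sp)^je^{j-1}}{j!}\leq1+2s^2p^2.
\]
Also $2ksp^2\leq16\beta^2\ell^3/k\leq\beta/4$. Hence $\Prob\{d(I)>\beta s/2\}\leq e^{-\beta s/4}$. The sum of these probabilities over all such $I$ is at most $\sum_{s\geq1}(ne^{-\beta/4})^s\leq1/3$. We may therefore fix sets that satisfy (i) and
\[
|S_j|\geq\beta\ell\quad(j\in[n]),\qquad d(I)\leq\beta|I|/2\quad(|I|\leq2\ell).
\]

For $T\subseteq B$ and $I\subseteq[n]$ define
\[
\Phi(T,I)=|T\cup S_I|-\sum_{j\in I}(|S_j|-\beta)=|T\setminus S_I|+\beta|I|-d(I).
\]
The first expression shows that $\Phi$ is jointly submodular in $(T,I)$. The second shows that $\Phi(T,I)\geq\beta|I|/2$ for $|I|\leq2\ell$. With $R=\beta\ell/2$, set
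\begin{equation}\label{eq:rank}
r_z(T)=\min\Bigl\{R,\ \min_I\Phi(T,I)\Bigr\},
\end{equation}
where $I$ ranges over the sets of at most $\ell$ indices outside group $z$. This function is non-negative and non-decreasing.

If $r_z(T)=R$ or $r_z(T')=R$, the submodular inequality for $T,T'$ follows from monotonicity. Otherwise take minimizers $I,I'$. Then
\[
r_z(T)+r_z(T')\geq\Phi(T\cap T',I\cap I')+\Phi(T\cup T',I\cup I')\geq r_z(T\cap T')+r_z(T\cup T').
\]
In the last step, if $|I\cup I'|>\ell$, we use $\Phi(T\cup T',I\cup I')\geq R$.

If $j$ is outside group $z$, then $r_z(S_j)\leq\Phi(S_j,\{j\})=\beta$. If $j$ is in group $z$, every permitted $I$ satisfies
\[
\Phi(S_j,I)=|S_j|+\beta|I|-d(I\cup\{j\})\geq\beta\ell-\beta/2\geq R.
\]
This proves (ii).
\end{proof}

\subsection{Exact factorization}

\begin{theorem}\label{thm:factor}
Let $0\leq t<k$, and suppose $|A|=1$ or $t=0$. There is a constant $c_0$, depending only on $\cX$ and $\cZ$, with the following property. If $M$ is a stochastic matrix on $\cX\times\cZ$ whose entries are all at least $c_0\eta_{k,t}$, then there are $K\in\KK_t(A,B)$, supported on $\{0,1\}^B$, and $H\in\KK_0(B,C)$ such that
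\[
KH(x,\{z\})=M(x,z)\qquad(x\in\cX,\ z\in\cZ).
\]
\end{theorem}

\begin{proof}
We may assume that $\Lambda/k$ is below any prescribed constant, since otherwise a large $c_0$ makes the hypothesis void. Take $\delta=e^{-c_1\Lambda}/4$ in Lemma~\ref{lem:code}. Then $\log(4qm)=O(\Lambda)$, so we may take $\beta=c_2\Lambda$ for a constant $c_2$. The integer $\ell$ is then at least $2$ and of order $(k/\Lambda)^{1/3}$. Use the resulting $p$ to define $K^\circ$.

\emph{The first kernel.} For any stochastic matrix $M'$ on $\cX\times\cZ$, put
\[
K(x,\cdot)=K^\circ(x,\cdot)-w_x\mathsf B_p+w_x\sum_zM'(x,z)\nu_z.
\]
This is a strictly positive probability on $\{0,1\}^B$. It differs from $K^\circ(x,\cdot)$ by at most $\delta$ on each subcube. The entries of $g_J$ are probabilities of subcubes, so each local minor changes by at most $4\delta$. The exceptional minors in Lemma~\ref{lem:margin} remain zero, and the others remain non-negative. By (c) and Lemma~\ref{lem:grid}, $K\in\KK_t$ for every choice of $M'$.

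\emph{The second kernel.} Let $\lambda=2\log\ell/(\beta\ell)$. Given $u$, select each $z\in\cZ$ independently with probability $1-e^{-\lambda r_z(u)}$. Output the join of the selected points, or $0$ if there are none. For $y\in\cZ$,
\[
H(u,L_y)=\exp\Bigl\{-\lambda\sum_z r_z(u)\chi_z(y)\Bigr\},\qquad\chi_z(y)=\mathbf1\{z\not\leq y\}.
\]
Each term $r_z(u)\chi_z(y)$ is submodular in $(u,y)$. Indeed, $\chi_z(y\wedge y')=\chi_z(y)\vee\chi_z(y')$ and $\chi_z(y\vee y')\leq\chi_z(y)\wedge\chi_z(y')$. When both indicators equal $1$, use the submodularity and non-negativity of $r_z$. When exactly one does, use its monotonicity. When neither does, all terms vanish. Thus $H\in\KK_0$.

\emph{The choice of $M'$.} Define the stochastic matrix $W(z,z')=\int H(u,\{z'\})\,\nu_z(du)$. By Lemma~\ref{lem:code}(ii),
\[
1-W(z,z)\leq e^{-\lambda\beta\ell/2}+q\lambda\beta=\frac{1+2q\log\ell}{\ell}=O(\eta_{k,t}).
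\]
Hence $W$ is invertible and $W^{-1}=I+O(\eta_{k,t})$. As row vectors,
\[
KH(x,\cdot)=(1-w_x)R_x+w_xM'(x,\cdot)W,
\]
where $R_x$ is a probability vector that does not depend on $M'$. Set
\[
M'(x,\cdot)=w_x^{-1}\{M(x,\cdot)-(1-w_x)R_x\}W^{-1}.
\]
These rows sum to one. Since $1-w_x\leq2/k$, we have $M'=M+O(\eta_{k,t})$ uniformly in $M$. So $M'$ is non-negative when $c_0$ is large enough, and then $KH=M$.
\end{proof}

\subsection{Lower bounds and the approximation threshold}

\begin{proposition}\label{prop:linear}
If $K\in\KK_t(A,B)$, $H\in\KK_0(B,C)$ and $x\leq y$, then for every $z$,
\[
1-KH(y,L_z)\geq\frac tk\,\{1-KH(x,L_z)\}.
\]
\end{proposition}

\begin{proof}
Assume $t\geq1$. Let $|J|=t$ and let $F\subseteq\R^J$ be a non-empty Borel lower set. Then $\R^J\wedge F=F$ and $\R^J\vee F=\R^J$. Taking $E=\R^J$ and $v=w\uparrow\infty$ in \eqref{eq:def} shows that the $J$-marginal of $Q=K(y,\cdot)$ stochastically dominates that of $P=K(x,\cdot)$.

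Let $r$ be as in Lemma~\ref{lem:disc}, and let $r_J(u)$ be its value after the coordinates outside $J$ are sent to $-\infty$. Restoring coordinates in a fixed order gives $r(u)=r_\varnothing+\sum_id_i$, where $d_i\geq0$ are the successive increments. By submodularity, $r_J(u)\geq r_\varnothing+\sum_{i\in J}d_i$. The average of $r_J$ over $|J|=t$ is therefore at least $(t/k)r$. Now average the inequalities $Q(r)\geq Q(r_J)\geq P(r_J)$.
\end{proof}

For small $t$ a different argument gives a better bound. It allows arbitrary real-valued intermediate coordinates.

\begin{proposition}\label{prop:cube}
Let $K\in\KK_0(A,B)$, $H\in\KK_0(B,C)$ and $x\leq y$. If $KH(x,L_z)\leq\varepsilon$ and $KH(y,L_z)\geq1-\varepsilon$, then $\varepsilon\geq c\,(k\log 2k)^{-1/3}$ for an absolute constant $c>0$.
\end{proposition}

\begin{proof}
We may assume $\varepsilon>0$. Let $P,Q,r$ be as in the preceding proof. By Lemma~\ref{lem:disc}, after doubling $\varepsilon$ we may work on a grid with least point $0$. There $P(r)\geq1-\varepsilon$, $Q(r)\leq\varepsilon$, and $Q(L)\leq P(L)$ for all lower orthants $L$. Assume $\varepsilon\leq1/400$, and put $\rho=20\varepsilon$ and $j=\lfloor1/(20\rho)\rfloor\geq1/(40\rho)$. Let $U,U',U_1,U_2,\dots$ be independent with law $Q(\cdot\mid r\leq\rho)$. Note that $Q(r>\rho)\leq1/20$.

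Let $V_l=U_1\vee\dots\vee U_l$, with $V_0=0$. Submodularity gives
\[
r\bigl((U_{l+1}\wedge U')\vee V_l\bigr)-r(V_l)\leq r(V_{l+1}\wedge U')-r(V_l\wedge U').
\]
The right sides sum to at most $\rho$ over $0\leq l<j$, and $r(V_l)\leq j\rho$. Hence there is a fixed point $v$ with $r(v)\leq1/20$ such that $f(u):=r(u\vee v)-r(v)$ satisfies
\begin{equation}\label{eq:meet}
\E f(U\wedge U')\leq\rho/j.
\end{equation}
The function $f$ is non-decreasing and submodular, with $f(0)=0$ and $f\leq r$.

Let $f_i(s)$ be its value on the $i$th axis, and let $p_i(s)$ be the probability that coordinate $i$ of $U$ is at least $s$. Choose $\tau\in(0,1)$, of order $1/(k\log2k)$, with $k\tau\log(e/\tau)\leq1/20$. From now on, subscripts on $U$ and $U'$ denote coordinates. Define
\[
W_i(s)=\max\{f_i(s'):s'\leq s,\ f_i(s')p_i(s')<\tau\},\qquad
G(u)=\frac\rho\tau\,\E\max_if_i(u_i\wedge U'_i)+\sum_iW_i(u_i).
\]

We claim that $f\leq G$. Fix $u$, let $I=\{i:f_i(u_i)p_i(u_i)\geq\tau\}$, and write $u^I$ for $u$ with the coordinates outside $I$ set to zero. Then $f(u)\leq f(u^I)+\sum_iW_i(u_i)$. Write $f(u^I)=\sum_{i\in I}d_i$ as a sum of successive increments. For $I'=\{i\in I:U_i'\geq u_i\}$, submodularity gives $\sum_{i\in I'}d_i\leq f(u^{I'})\leq f(U')\leq\rho$. Consequently
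\[
f(u^I)=\E\sum_{i\in I'}\frac{d_i}{p_i(u_i)}\leq\frac\rho\tau\,\E\max_if_i(u_i\wedge U_i'),
\]
which proves the claim.

For $a>0$, considering the least $s'$ with $f_i(s')>a$ and $f_i(s')p_i(s')<\tau$ shows that $\Prob\{W_i(U_i)>a\}\leq\min\{1,\tau/a\}$. Since $W_i\leq1$, this gives $\E W_i(U_i)\leq\tau\log(e/\tau)$. Together with \eqref{eq:meet}, it yields $\E G(U)\leq\rho^2/(j\tau)+1/20$.

The sublevel sets of a maximum of non-decreasing functions of single coordinates are lower orthants. So $G$ is a non-negative combination of indicators of complements of lower orthants. It follows that $e^{-G}$ is a mixture of indicators of lower orthants, and $P(e^{-G})\geq Q(e^{-G})$. Finally, $r\leq1/20+\min\{1,G\}\leq1/20+2(1-e^{-G})$. Therefore
\[
1-\varepsilon\leq\frac1{20}+2Q(1-e^{-G})\leq\frac1{20}+2\Bigl\{\frac1{20}+\E G(U)\Bigr\}\leq\frac14+\frac{80\rho^3}\tau.
\]
Thus $\rho^3\geq\tau/160$.
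\end{proof}

Define the worst-case approximation error
\[
\mathcal E(k,t)=\sup_M\ \inf_{K\in\KK_t(A,B),\,H\in\KK_0(B,C)}\ \max_{x\in\cX}d_{\mathrm{TV}}\bigl(KH(x,\cdot),M(x,\cdot)\bigr),
\]
where $M$ ranges over all stochastic matrices on $\cX\times\cZ$.

\begin{theorem}\label{thm:threshold}
Let $0\leq t<k$, and suppose $|A|=1$ or $t=0$. Then
\[
\max\Bigl\{\frac t{k+t},\ \frac c{(k\log2k)^{1/3}}\Bigr\}\leq\mathcal E(k,t)\leq c_0|\cZ|\,\eta_{k,t}.
\]
In particular, for $|A|=1$ and fixed grids, $\mathcal E(k,t_k)\to0$ if and only if $t_k/k\to0$. Moreover $\mathcal E(k,t)=k^{-1/3+o(1)}$ for each fixed $t$.
\end{theorem}

\begin{proof}
The upper bound is trivial if it exceeds $1$. Otherwise mix each row of $M$ with the uniform law on $\cZ$, giving the latter weight $c_0|\cZ|\eta_{k,t}$, and apply Theorem~\ref{thm:factor}. For the lower bound, take an $M$ that sends the least input to the greatest output and the greatest input to the least output. Apply Propositions~\ref{prop:linear} and~\ref{prop:cube} to these two inputs, with $z=0$.
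\end{proof}

\section{Copulas and Markov chains}\label{sec:cop}

We turn to joint laws. Here $|A|=|C|=1$, the variable $X_A$ is uniform on $(0,1)$, and $0\leq t_k<k$. A bivariate copula is identified with its probability measure $\gamma$. For $x,z\in\{0,\dots,N\}$, let $M_N(x,z)$ be $N+1$ times the $\gamma$-mass of cell $(x,z)$ in the regular partition of the unit square. If $Z$ has conditional law $M_N(\lfloor(N+1)X_A\rfloor,\cdot)$, then
\begin{equation}\label{eq:cells}
\bigl(X_A,Z/(N+1)\bigr)\Rightarrow\gamma\qquad(N\to\infty).
\end{equation}

\begin{corollary}\label{cor:copula}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $t_k/k\to0$;
\item[(ii)] every bivariate copula is the weak limit, as $k\to\infty$, of laws of $(X_A,X_C)$ in Markov chains with transition kernels $K\in\KK_{t_k}(A,B)$ and $H\in\KK_0(B,C)$;
\item[(iii)] the countermonotonic copula is such a limit.
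\end{enumerate}
\end{corollary}

\begin{proof}
Under (i), approximate $M_N$ by Theorem~\ref{thm:threshold}, rescale the input and output, and let $N$ grow slowly with $k$. By \eqref{eq:cells} this gives (ii), which contains (iii). Integrating Proposition~\ref{prop:linear} over $x\leq1/2<y$ gives
\[
\Prob(X_A>\tfrac12,X_C>\tfrac12)\geq\frac{t_k}k\,\Prob(X_A\leq\tfrac12,X_C>\tfrac12).
\]
Under (iii) the two probabilities tend to $0$ and $1/2$, so (i) follows.
\end{proof}

One may instead impose total positivity on the joint law of the second link. This is a different hypothesis, since an $\MTP$ joint law need not have a lattice-positive conditional kernel \cite[Example~2.2]{FW}. It does not restrict the limiting endpoint law either.

\begin{theorem}\label{thm:joint}
Let $t_k/k\to0$ and let $\gamma$ be a bivariate copula. There are Markov chains $X_A-X_B-X_C$, with $X_B\in\{0,1\}^k$, such that:
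\begin{enumerate}
\item[(i)] $\cmMTP(X_{B\setminus J}\mid X_{A\cup J})$ holds for every $J\subseteq B$ with $|J|\leq t_k$;
\item[(ii)] $(X_B,X_C)$ is $\mMTP$, and in particular $\cmMTP(X_C\mid X_B)$ holds;
\item[(iii)] $(X_A,X_C)\Rightarrow\gamma$ as $k\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $N\geq1$ and $0<\varepsilon<1$, and write $t=t_k$. Let $\pi$ give mass $1-\varepsilon$ to $0$ and mass $\varepsilon/4$ to each of $\pm1,\pm2$. Given $X_A$, put $x=\lfloor(N+1)X_A\rfloor$. Independently draw $Z\sim M_N(x,\cdot)$ and $Y^\circ$ with mass function $(1+\kappa_xy/4)\pi(y)$. Set
\[
Y=\begin{cases}Y^\circ,&Y^\circ\neq0,\\ \delta Z/N,&Y^\circ=0,\end{cases}
\qquad\theta(y)=\tfrac12+\sigma y,\qquad\sigma=\frac1{32\sqrt{t+1}}.
\]
The number $\delta\in(0,1/2]$ will depend only on $N$ and $\varepsilon$. Given these variables, let $X_B$ have law $\mathsf B_{\theta(Y)}$.

We first prove (i). The minors \eqref{eq:BB} are non-negative for every mixing law, so only \eqref{eq:AB} needs attention. Regard $\omega=\theta^a(1-\theta)^b$, with $a\leq t$, as a function of $y\in[-2,2]$. Let $\omega_1\geq\omega_2$ be the two largest of its five values at the integers. We claim that
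\begin{equation}\label{eq:smooth}
\omega(y)+|\omega'(y)|\leq c_3\,\omega_2\qquad(|y|\leq1/2)
\end{equation}
for an absolute constant $c_3$.

Put $\psi=(\log\omega)'=\sigma\{a/\theta-b/(1-\theta)\}$. Since $1/4\leq\theta\leq3/4$,
\[
|\psi'|=\sigma^2\Bigl\{\frac a{\theta^2}+\frac b{(1-\theta)^2}\Bigr\}\leq32\sigma^2a+4\sigma|\psi|\leq\frac{1+|\psi|}8.
\]
So $1+|\psi|$ varies by a factor of at most $e^{1/2}<2$ on $[-2,2]$. Let $S=\max|\psi|$. If $S\leq3$, then $\omega$ varies by a factor of at most $e^{12}$, and \eqref{eq:smooth} follows. If $S>3$, then $|\psi|\geq S/3$ throughout, so $\omega$ is monotone and $\omega_2$ is $\omega(1)$ or $\omega(-1)$. The left side of \eqref{eq:smooth} is then at most $(1+S)e^{-S/6}\omega_2$. This proves the claim.

Writing $\E_x$ for expectation given the input $x$, the minor \eqref{eq:AB} divided by $\sigma$ is
\begin{equation}\label{eq:joint}
\E_x[\omega(Y)]\,\E_{x+1}[Y\omega(Y)]-\E_x[Y\omega(Y)]\,\E_{x+1}[\omega(Y)].
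\end{equation}
With $Y^\circ$ in place of $Y$, this expression equals
\[
\frac{\kappa_{x+1}-\kappa_x}4\sum_{y<y'}(y'-y)^2\omega(y)\omega(y')\pi(y)\pi(y')\geq c(N,\varepsilon)\,\omega_1\omega_2,
\]
where $c(N,\varepsilon)>0$. By \eqref{eq:smooth}, passing from $Y^\circ$ to $Y$ changes each of the four expectations by $O(\delta\omega_2)$, and each is $O(\omega_1)$. Hence \eqref{eq:joint} is non-negative for a sufficiently small $\delta=\delta(N,\varepsilon)$. Fact (c) and Lemma~\ref{lem:grid} give (i).

We now prove (ii). Using $X_B$ and fresh randomness only, draw $\widehat Y$ from the conditional law of $Y$ given $X_B$. Put $X_C=N\widehat Y/\{(N+1)\delta\}$. Then $X_A-X_B-X_C$ is a Markov chain. The pair $(X_B,\widehat Y)$ has mass function
\[
\Prob(Y=y)\,\theta(y)^{|u|}\{1-\theta(y)\}^{k-|u|},
\]
which is $\MTP$. Fact (a) gives (ii).

For (iii), note that the possible values of $\theta(Y)$ are at least $\sigma\delta/N$ apart. Estimate $Y$ by the possible value $y$ for which $\theta(y)$ is nearest to $|X_B|/k$. By Chebyshev's inequality, the error probability is at most $N^2/(k\sigma^2\delta^2)$. The estimator differs from $\widehat Y$ with the same probability. Consequently
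\[
\Prob\{X_C\neq Z/(N+1)\}\leq\varepsilon+\frac{2N^2}{k\sigma^2\delta^2}.
\]
The last term tends to zero because $(t_k+1)/k\to0$. Let $N\to\infty$ and $\varepsilon\to0$ sufficiently slowly with $k$, and use \eqref{eq:cells}.
\end{proof}

\section{Discussion}\label{sec:disc}

\noindent\textit{Main findings and implications.}
Along the scale $\KK_t$, the composition theorem of \cite{P} extends from $t=k$ to $t=k-1$ and no further. When $t$ is a positive fraction of $k$, the quantitative monotonicity of Proposition~\ref{prop:linear} survives. When $t=o(k)$ and the input is real-valued, the products are asymptotically unrestricted.

This has a consequence for model assessment. For any fixed $t$, a chain can satisfy every lattice inequality of its second link, and every inequality of its first link with at most $t$ intermediate coordinates in the conditioning block, and still have nearly countermonotonic endpoints. Verifying those inequalities, even exactly, gives no dimension-free guarantee about the sign of the endpoint dependence.

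\medskip
\noindent\textit{Further directions.}
Our closure theorem is sharp within the scale $\KK_t$, but it does not describe the maximal class of first factors that preserve lattice positivity. For growing $t$, the order of $\mathcal E(k,t)$ remains undetermined between the bounds of Theorem~\ref{thm:threshold}. We also do not know whether the condition $t_k=o(k)$ is necessary in Theorem~\ref{thm:joint}.

\end{document}
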